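# On Lipschitz selections for equilibrium constraints and finite unions of convex polyhedra

Claude

*Autonomous unpublished manuscript*

*2020 Mathematics Subject Classification.* 49J53, 90C31, 90C33, 54C65.

*Key words and phrases.* limiting normal cone, union of polyhedral cones, Aubin property, Lipschitz selection, strong regularity, equilibrium constraints.

**Abstract**

We ask when the normal cone criterion for the Aubin property of a $C^1$ constraint system $f(p,y)\in\Lambda$, $y\in\mathbb R^m$, guarantees a local solution $y(p)$ that is a Lipschitz function of $p$. We prove that it does if $\Lambda$ is the graph of the normal cone mapping of a convex polyhedron in $\mathbb R^n$, or of a product of polyhedra, Lorentz cones and semidefinite cones. Moreover, on a locally dense subset of the solution set, the system becomes strongly regular after $m-n$ linear equations are added. This extends the theorem of Dontchev and Rockafellar from square to underdetermined systems. For a general finite union of convex polyhedra, the criterion yields a Lipschitz selection if at most four polyhedra are active. This fails for five, and without a bound on their number the existence of a selection is undecidable. An application to probabilistic constraints concludes the paper.

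# 1 Introduction

The limiting normal cone of Mordukhovich is the standard device for testing the stability of nonconvex constraint systems. Let
$$\Gamma(p):=\{y\in\mathbb R^m\mid f(p,y)\in\Lambda\},\qquad \bar y\in\Gamma(\bar p),\tag{1}$$
where $p\in\mathbb R^l$, $f$ is continuously differentiable and $\Lambda$ is closed. The condition
$$\nabla_yf(\bar p,\bar y)^T\lambda=0,\quad\lambda\in N_\Lambda(f(\bar p,\bar y))\quad\Longrightarrow\quad\lambda=0\tag{2}$$
implies the Aubin property of $\Gamma$ around $(\bar p,\bar y)$, and is equivalent to it if $\nabla f(\bar p,\bar y)$ is surjective. Henrion and Outrata [13] made this test explicit for finite unions of convex polyhedra by calculating their normal cones; see also [1].

The Aubin property provides a nearby solution for each parameter. It does not say that these solutions can be chosen continuously, as they can in the classical implicit function theorem. For convex $\Lambda$, results of Bartle–Graves type close this gap [4, 10]. For nonconvex $\Lambda$, the solutions may be permuted when $p$ travels around $\bar p$, like the values of the complex square root.

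The main positive result in the nonconvex case concerns $\Lambda=\operatorname{gph}N_C$ with a convex polyhedron $C\subseteq\mathbb R^n$, the union of polyhedra that motivated [13]. Dontchev and Rockafellar [11] showed that, for canonically perturbed variational inequalities over $C$, the Aubin property implies strong regularity in the sense of [19]. This was extended to optimality systems of second-order cone and semidefinite programs at local minimizers in [7, 8]. Ma and Sun [16] proved it for all $C^2$-cone reducible convex sets and showed that it fails for general convex sets.

All these results deal with square systems, $m=n$. In a program with equilibrium constraints, however, $y$ also contains control variables, so that $m>n$, and (2) is the usual constraint qualification [17]. The solution set can then branch, and one cannot in general obtain a strongly regular system by freezing $m-n$ variables (Example 4.4). Stronger conditions, which lead to a manifold of solutions, are studied in [14]. To our knowledge, it has not been known whether (2) yields a continuous selection, or even whether it excludes isolated feasible points.

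We prove the following statements, all under condition (2).

* If $\Lambda=\operatorname{gph}N_C$ and $C$ is a product of convex polyhedra, Lorentz cones and semidefinite cones, then $\Gamma$ has a local Lipschitz selection through $\bar y$. Near $\bar y$, a dense set of solutions becomes strongly regular after $m-n$ linear equations are added (Theorem 4.3, our main result).
* If $\Lambda=\operatorname{gph}N_C$ and $C$ is merely $C^2$-cone reducible, then $\Gamma(\bar p)$ has dimension at least $m-n$ at $\bar y$ (Theorem 3.4). We do not obtain a selection in this generality.
* If $\Lambda$ is any finite union of convex polyhedra, at most four of which contain $f(\bar p,\bar y)$, then a local Lipschitz selection exists (Theorem 5.3). The number four is optimal.

Section 2 contains the reduction to cones and linear maps. Section 3 derives a theorem of the alternative for the normal cone to $\operatorname{gph}N_K$, where $K$ is any closed convex cone. It is the key to the main result, which is proved in Section 4. Section 5 treats four arbitrary polyhedral cones. Section 6 gives a counterexample with five cones and shows that no algorithm recognizes the existence of a selection for general unions. In Section 7 we add probabilistic constraints.

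# 2 Preliminaries

For a closed set $\Lambda\subseteq\mathbb R^s$, we denote by $T_\Lambda(z)$ the contingent cone, by $\hat N_\Lambda(z)$ the Fréchet normal cone, and by
$$N_\Lambda(z):=\operatorname*{Limsup}_{z'\to z,\ z'\in\Lambda}\hat N_\Lambda(z')$$
the limiting normal cone. The negative polar of a cone $K$ is $K^*$, and $\Pi_K$ is the projection onto a closed convex set $K$. We use the rules for products and changes of coordinates from [20, Chapter 6], and the inclusion $N_{T_\Lambda(z)}(0)\subseteq N_\Lambda(z)$ from [20, Prop. 6.27]. If $\Lambda$ is a cone, then $N_\Lambda(z)\subseteq N_\Lambda(0)$ for all $z\in\Lambda$.

Two pairs $(\Lambda,z)$ and $(\Lambda',z')$ are *$C^r$-diffeomorphic* if a $C^r$-diffeomorphism between ambient neighbourhoods takes $z$ to $z'$ and, locally, $\Lambda$ onto $\Lambda'$. If $h$ is such a $C^2$-diffeomorphism between sets $C$ and $C'$, then
$$(x,v)\mapsto\bigl(h(x),\nabla h(x)^{-T}v\bigr)\tag{3}$$
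is a $C^1$-diffeomorphism which locally takes $\operatorname{gph}N_C$ onto $\operatorname{gph}N_{C'}$. A lifting of this kind is also used in [16].

Let $\bar z\in\Lambda$, and let $\Phi$ be a $C^1$ map from a neighbourhood of $\bar z$ into $\mathbb R^k$. We need three notions.

* $\Phi$ is *regular* on $\Lambda$ at $\bar z$ if $\nabla\Phi(\bar z)^T\lambda\in N_\Lambda(\bar z)$ implies $\lambda=0$.
* A *section* of $\Phi$ at $\bar z$ is a Lipschitz map $\sigma$ from a neighbourhood of $\Phi(\bar z)$ into $\Lambda$ with $\Phi\circ\sigma=\mathrm{id}$ and $\sigma(\Phi(\bar z))=\bar z$.
* $\Phi$ is a *chart* at $\bar z$ if it restricts to a bi-Lipschitz map from an open neighbourhood of $\bar z$ in $\Lambda$ onto an open subset of $\mathbb R^k$.

All three are invariant under $C^1$-diffeomorphisms. By the Mordukhovich criterion [20, Theorem 9.40], regularity is the Aubin property of $q\mapsto\Lambda\cap\Phi^{-1}(q)$. In particular, a regular map takes neighbourhoods of $\bar z$ in $\Lambda$ to neighbourhoods of $\Phi(\bar z)$. A linear map on a cone is called regular if it is regular at $0$. It is then regular at every point of the cone and maps the cone onto $\mathbb R^k$.

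To express (1) in these terms, put
$$\tilde\Lambda:=\{(p,q,y)\mid f(p,y)-q\in\Lambda\},\qquad\pi(p,q,y):=(p,q).\tag{4}$$
The $C^1$-diffeomorphism $(p,q,y)\mapsto(p,y,f(p,y)-q)$ takes $\tilde\Lambda$ onto $\mathbb R^{l+m}\times\Lambda$. Hence the normals to $\tilde\Lambda$ at $(\bar p,0,\bar y)$ are the vectors $(\nabla_pf^T\lambda,-\lambda,\nabla_yf^T\lambda)$ with $\lambda\in N_\Lambda(f(\bar p,\bar y))$, and (2) says exactly that $\pi$ is regular at this point. Setting $q=0$ in a section of $\pi$ gives a *local Lipschitz selection* of $\Gamma$ through $\bar y$, that is, a Lipschitz function $y(\cdot)$ near $\bar p$ with $y(p)\in\Gamma(p)$ and $y(\bar p)=\bar y$.

**Lemma 2.1** *Let $\nabla\Phi(\bar z)=\nabla\Psi(\bar z)$. If $\Psi$ has a section at $\bar z$, so does $\Phi$. If $\Psi$ is a chart at $\bar z$, so is $\Phi$.*

**Proof.** We may assume $\Phi(\bar z)=\Psi(\bar z)=0$. For a section $\sigma$ of $\Psi$ we have $\Phi\circ\sigma=\mathrm{id}+(\Phi-\Psi)\circ\sigma$, and the last term has Lipschitz constant at most $1/2$ near $0$. By the contraction principle, $\Phi\circ\sigma$ is a bi-Lipschitz map between neighbourhoods of $0$. Thus $\sigma\circ(\Phi\circ\sigma)^{-1}$ is a section of $\Phi$. For the second assertion, let $\sigma$ be the inverse of the chart $\Psi$. ■

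The next lemma allows us to work at any solution of the linearized system.

**Lemma 2.2** *Let $\Lambda$ be a closed cone, $\Phi(0)=0$, $A:=\nabla\Phi(0)$ and $z\in\Lambda\cap\ker A$.*

*(a) If $A$ has a section at $z$, then $A$ and $\Phi$ have sections at $0$.*

*(b) If $(A,P)$ is a chart at $z$ for some linear map $P$, then there are zeros of $\Phi$ in $\Lambda$, arbitrarily close to $0$, at which $(\Phi,P)$ is a chart.*

**Proof.** (a) Let the section $\sigma$ be defined on the closed ball of radius $\delta$. The positively homogeneous map $q\mapsto\delta^{-1}\|q\|\,\sigma(\delta q/\|q\|)$, $0\mapsto0$, is a section of $A$ at $0$. Now apply Lemma 2.1.

(b) Let $\tau$ be the inverse chart on a small closed ball $B$ centred at $b:=(0,Pz)$. As $t\downarrow0$, the maps $\Phi_t:=t^{-1}\Phi(t\,\cdot)$ converge to $A$ in the $C^1$ norm on bounded sets. Hence $(\Phi_t,P)\circ\tau=\mathrm{id}+e_t$, where the supremum and the Lipschitz constant of $e_t$ on $B$ tend to zero. For small $t$, this map is bi-Lipschitz and open on $\operatorname{int}B$, and it takes the value $b$ at some $b_t\in\operatorname{int}B$. The points $t\tau(b_t)$ are as required. ■

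Linear factors can be removed as follows.

**Lemma 2.3** *Let $E$ be a subspace, $\Lambda$ a closed cone, and $A(e,z)=A_1e+A_2z$ a regular linear map on $E\times\Lambda$. Let $Q:\mathbb R^k\to(A_1E)^\perp$ be the orthogonal projection. Then $QA_2$ is regular on $\Lambda$. If $QA_2$ has a section at $0$, so does $A$. If $QA_2$ can be completed by a linear map to a chart at one of its zeros, so can $A$.*

**Proof.** Regularity follows from $N_{E\times\Lambda}(0)=E^\perp\times N_\Lambda(0)$. Let $R:A_1E\to E$ be the right inverse of $A_1$ with range orthogonal to $E_0:=E\cap\ker A_1$. If $\sigma$ is a section of $QA_2$, then
$$q\mapsto\bigl(R(q-A_2\sigma(Qq)),\ \sigma(Qq)\bigr)$$
is a section of $A$.

Now let $(QA_2,P)$ be a chart, with inverse $\tau$, at a zero $\hat z$ of $QA_2$. Then $(e,z)\mapsto(A(e,z),Pz,\Pi_{E_0}e)$ is a chart at the zero $(-RA_2\hat z,\hat z)$ of $A$. Its inverse takes $(q,u,e_0)$ to $(e_0+R(q-A_2z),z)$, where $z=\tau(Qq,u)$. ■

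# 3 A Theorem of the Alternative

In this section $K\subseteq\mathbb R^n$ is an arbitrary closed convex cone, and
$$M_K:=\operatorname{gph}N_K=\{(x,v)\in K\times K^*\mid\langle x,v\rangle=0\}.$$
By Moreau's decomposition, $\mu_K(w):=(\Pi_Kw,\Pi_{K^*}w)$ is a positively homogeneous bi-Lipschitz map of $\mathbb R^n$ onto $M_K$, with inverse $(x,v)\mapsto x+v$. We need only the following part of the normal cone to $M_K$.

**Lemma 3.1** *$N_K(x)\times T_K(x)\subseteq N_{M_K}(0)$ for all $x\in K$.*

**Proof.** Let $a\in N_K(x)$ and $b=t(x''-x)$ with $x''\in K$, $t\ge0$. For $(x',v')\in M_K$,
$$\langle a,x'-x\rangle+\langle b,v'\rangle\le t\langle x''-x',v'\rangle+t\langle x'-x,v'\rangle\le t\|x'-x\|\,\|v'\|.$$
So $(a,b)\in\hat N_{M_K}(x,0)\subseteq N_{M_K}(0)$. These vectors $b$ are dense in $T_K(x)$, and $N_{M_K}(0)$ is closed. ■

If $A$ is regular, each functional $\langle\lambda,A\,\cdot\rangle$ with $\lambda\ne0$ is positive somewhere on $M_K$. The decisive fact is that such a point can be chosen continuously in $\lambda$. We use Cellina's approximation theorem [3, Section 1.12]: if a multifunction from a compact metric space into a Euclidean space has compact graph and nonempty convex values, then every neighbourhood of its graph contains the graph of a continuous function.

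**Proposition 3.2** *Let $A:\mathbb R^{2n}\to\mathbb R^k$, $k\ge1$, be linear and regular on $M_K$. Then there is a continuous map $g$ from the unit sphere $S^{k-1}$ into $\mathbb R^n$ such that*
$$\langle\lambda,A\mu_K(g(\lambda))\rangle>0\qquad\forall\lambda\in S^{k-1}.\tag{5}$$

**Proof.** By regularity and compactness,
$$c:=\min_{\lambda\in S^{k-1}}\operatorname{dist}^2\bigl(A^T\lambda,N_{M_K}(0)\bigr)>0.$$
For $\lambda\in S^{k-1}$ write $A^T\lambda=(\alpha,\beta)$ and define
$$H(\lambda):=\{(x,v)\mid x=\Pi_K\alpha,\ \ v\in N_K(x),\ \ \|v\|\le\|\beta\|,\ \ \|x\|^2+\langle\beta,v\rangle\ge c\}.$$
The graph of $H$ is compact. Its values lie in $M_K$, and they are convex because $x$ is determined by $\lambda$.

To see that $H(\lambda)\ne\varnothing$, put $x:=\Pi_K\alpha$ and $v:=\Pi_{N_K(x)}\beta$. Then $\alpha-x\in N_K(x)$ and $\beta-v\in T_K(x)$. By Lemma 3.1, $A^T\lambda-(x,v)\in N_{M_K}(0)$. Therefore
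$$c\le\|x\|^2+\|v\|^2=\|x\|^2+\langle\beta,v\rangle,$$
and $(x,v)\in H(\lambda)$.

Since $\langle\alpha,\Pi_K\alpha\rangle=\|\Pi_K\alpha\|^2$, we have $\langle\lambda,A(x,v)\rangle\ge c$ on $\operatorname{gph}H$. Thus the continuous function $(\lambda,x,v)\mapsto\langle\lambda,A\mu_K(x+v)\rangle$ is positive on a neighbourhood of $\operatorname{gph}H$. Choose a continuous function $(x(\cdot),v(\cdot))$ with graph in this neighbourhood, and put $g:=x(\cdot)+v(\cdot)$. ■

For $K=\mathbb R^n_+$, a related combination of a part of the normal cone with a topological existence theorem was used by Harder [12] to construct multipliers.

**Corollary 3.3** *If $A:\mathbb R^{2n}\to\mathbb R^k$ is linear and regular on $M_K$, and $M_K\cap\ker A=\{0\}$, then $k=n$. Equivalently, every subspace $L\subseteq\mathbb R^{2n}$ with $\dim L\neq n$ satisfies*
$$L\cap M_K\ne\{0\}\qquad\text{or}\qquad L^\perp\cap N_{M_K}(0)\ne\{0\}.$$

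**Proof.** If $k=0$, then $M_K=\{0\}$ and $n=0$. Let $k\ge1$. By (5), the composition
$$S^{k-1}\xrightarrow{\ g\ }\mathbb R^n\setminus\{0\}\xrightarrow{\ A\mu_K\ }\mathbb R^k\setminus\{0\}$$
is homotopic to the inclusion along line segments. Hence the reduced homology group $\tilde H_{k-1}(\mathbb R^n\setminus\{0\})$ is nonzero, which forces $n=k$. For the second formulation, take a surjective $A$ with kernel $L$. ■

We call a closed set $C$ *$C^2$-cone reducible* at $\bar x$ if $(C,\bar x)$ is $C^2$-diffeomorphic to $(K,0)$ for some closed convex cone $K$. This covers the notion of [5, Definition 3.135]; see [16, Lemma 2.8].

**Theorem 3.4** *In (1), let $\Lambda=\operatorname{gph}N_C$ and $f(\bar p,\bar y)=(\bar x,\bar v)$, where $C\subseteq\mathbb R^n$ is $C^2$-cone reducible at $\bar x$. If (2) holds, then every neighbourhood of $\bar y$ in $\Gamma(\bar p)$ has topological dimension at least $m-n$.*

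**Proof.** The set $\Gamma(\bar p)$ is homeomorphic to the zero set of $(y,z)\mapsto f(\bar p,y)-z$ on $\mathbb R^m\times\operatorname{gph}N_C$. By (2), this map is regular at the reference point. Identify $\mathbb R^m$ with $\operatorname{gph}N_{\mathbb R^m}=\mathbb R^m\times\{0\}$ and apply (3). We obtain a closed convex cone $K\subseteq\mathbb R^d$, $d=m+n$, a point $(0,v)\in M_K$, and a $C^1$ map $\Phi$ into $\mathbb R^k$, $k=2n$, which vanishes and is regular at $(0,v)$. We have to show that its zero set in $M_K$ has local dimension at least $d-k$.

Put $K':=K\cap v^\perp$, so that $(K')^*=T_{K^*}(v)$. For a closed convex set $D\ni v$ one has $\Pi_D(v+w)=v+\Pi_{T_D(v)}w+o(\|w\|)$, see [22]. With $D=K^*$ this gives
$$\mu_K(v+w)=(0,v)+\mu_{K'}(w)+o(\|w\|).$$
Hence $T_{M_K}(0,v)=M_{K'}$, the map $A:=\nabla\Phi(0,v)$ is regular on $M_{K'}$, and
$$\psi(w):=\Phi(\mu_K(v+w))=A\mu_{K'}(w)+o(\|w\|).$$

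Let $V$ be a small open ball around $0$, and $Z:=V\cap\psi^{-1}(0)$. Take $g$ from Proposition 3.2 for $K'$. For small $t>0$, the map $tg$ has values in $V$ and satisfies $\langle\lambda,\psi(tg(\lambda))\rangle>0$. As in Corollary 3.3, $\tilde H_{k-1}(V\setminus Z)\ne0$. By Alexander duality [9, Chapter VIII], this group is the compactly supported Čech cohomology of $Z$ in degree $d-k$. Therefore $\dim Z\ge d-k$. ■

**Example 3.5** It does not suffice that $\Lambda$ is a Lipschitz manifold. Let $h:\mathbb R^4\to\mathbb R^3$ be the positively homogeneous extension of the Hopf fibration $S^3\to S^2$. This map is Lipschitz and surjective, and it is a submersion outside $0$. Hence the system $(y,p)\in\operatorname{gph}h$ satisfies (2) at the origin. It consists of three equations in four unknowns, and yet $\Gamma(0)=\{0\}$.

# 4 The Case of Equilibrium Constraints

Let $\mathcal K$ be the class of cones that are linearly isomorphic to a finite product of convex polyhedral cones, Lorentz cones and cones of positive semidefinite matrices. This class is closed under taking polars. Throughout the section, $E$ and $E'$ denote linear subspaces.

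**Lemma 4.1** *Let $K\subseteq\mathbb R^n$ belong to $\mathcal K$ and let $0\ne z\in M_K$. Then $(M_K,z)$ is $C^1$-diffeomorphic to $(E'\times M_{K'},0)$, where $K'\subseteq\mathbb R^{n'}$ belongs to $\mathcal K$, $n'<n$ and $\dim E'=n-n'$.*

**Proof.** Let $z=(x,v)$. Exchanging the two components turns $M_K$ into $M_{K^*}$, so we may assume $x\ne0$. Choose a factor of $K$ in which $x$ has a nonzero component. Near that component, the factor is $C^\infty$-diffeomorphic to $(\mathbb R^j\times K_1,0)$ with $j\ge1$ and $K_1\in\mathcal K$ (cf. [5]):

* A polyhedral cone coincides locally with a translate of its tangent cone, which contains a line.
* A Lorentz cone is, away from its vertex, locally diffeomorphic to a halfspace or to the whole space.
* Near a matrix $\operatorname{diag}(D,0)$ with $D$ positive definite, use the map $X\mapsto(X_{11}-D,\ X_{12},\ X_{22}-X_{12}^TX_{11}^{-1}X_{12})$.

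By (3), $(M_K,z)$ is therefore diffeomorphic to $((\mathbb R^j\times\{0\})\times M_{K_2},(0,z_2))$, where $K_2\subseteq\mathbb R^{n-j}$ belongs to $\mathcal K$. If $z_2\ne0$, repeat the argument with $(M_{K_2},z_2)$. The process ends because the dimension decreases. ■

**Proposition 4.2** *Let $(\Lambda,\bar z)$ be $C^1$-diffeomorphic to $(E\times M_K,0)$, where $K\subseteq\mathbb R^n$ belongs to $\mathcal K$, and put $d:=\dim E+n$. Let $\Phi$, with values in $\mathbb R^k$, be regular on $\Lambda$ at $\bar z$. Then $k\le d$, and the following hold.*

*(a) $\Phi$ has a section at $\bar z$.*

*(b) Arbitrarily close to $\bar z$ there are points $\hat z\in\Lambda$ with $\Phi(\hat z)=\Phi(\bar z)$ at which $(\Phi,P)$ is a chart for some linear map $P$ into $\mathbb R^{d-k}$.*

*(c) If $k=d$, then $\Phi$ is a chart at $\bar z$.*

**Proof.** Consider the statement

$(*)$ *every regular linear map $A$ on $E\times M_K$ has a zero $z\in E\times M_K$ at which $(A,P)$ is a chart for some linear map $P$.*

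We first check that $(*)$ implies the proposition for the same $n$. Transfer $\Phi-\Phi(\bar z)$ to $E\times M_K$ and let $A$ be its derivative at $0$. Since $E\times M_K$ is homeomorphic to $\mathbb R^d$, invariance of domain shows that $k\le d$ and that $P$ has $d-k$ components. Fixing the value of $P$ in the inverse chart gives a section of $A$ at $z$, so Lemma 2.2(a) yields (a). Lemma 2.2(b) yields (b): the completing map becomes nonlinear when we return to $\Lambda$, but by Lemma 2.1 it may be replaced by its derivative at $\hat z$. If $k=d$, then $A$ is injective near $z$ and vanishes on $\mathbb R_+z$. Hence $z=0$, and (c) follows from Lemma 2.1.

We now prove $(*)$ by induction on $n$. By Lemma 2.3 we may omit $E$. If $n=0$, regularity forces $k=0$, and there is nothing to prove. Let $n\ge1$. By Lemma 4.1 and the induction hypothesis, the proposition applies to $A$ on $M_K$ at every point $z\ne0$, with $d=n$.

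If $A$ has a zero $z\neq0$ in $M_K$, then (b) at $z$ gives $(*)$.

Otherwise, Corollary 3.3 shows that $k=n$. By (c), $A$ is a chart at every nonzero point of $M_K$. Thus $\varphi:=A\mu_K$ is a locally bi-Lipschitz local homeomorphism of $\mathbb R^n\setminus\{0\}$ into itself. It is proper by positive homogeneity. We claim that it is bijective.

For $n=1$ this holds because $\varphi$ takes both signs by (5). For $n\ge2$, $\varphi$ is a covering map with connected total space. By (5), the identity of $\mathbb R^n\setminus\{0\}$ is homotopic to $q\mapsto\varphi(g(q/\|q\|))$, and the latter map lifts through $\varphi$. By homotopy lifting, so does the identity. A connected covering with a continuous right inverse has one sheet, which proves the claim.

The inverse of $\varphi$ is positively homogeneous and locally Lipschitz outside $0$, hence Lipschitz. So $A$ is a chart at $0$, and $(*)$ holds with $z=0$. ■

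Covering arguments like the last one are familiar from the theory of piecewise affine homeomorphisms [15, 21]. Corollary 3.3 is what permits their use for systems that are not square.

**Theorem 4.3** *In (1), let $\Lambda=\operatorname{gph}N_C$ and $f(\bar p,\bar y)=(\bar x,\bar v)$. Assume that $C\subseteq\mathbb R^n$ is a product of convex polyhedra, Lorentz cones and semidefinite cones or, more generally, a closed set which near $\bar x$ is $C^2$-diffeomorphic to a cone in $\mathcal K$. If (2) holds, then $m\ge n$ and the following statements are true.*

*(i) $\Gamma$ has a local Lipschitz selection through $\bar y$.*

*(ii) Every neighbourhood of $\bar y$ contains a point $\hat y\in\Gamma(\bar p)$ with the following property. For some matrix $P$ of order $(m-n,m)$, the system*
$$f(p,y)-q\in\operatorname{gph}N_C,\qquad Py=u$$
*has exactly one solution near $\hat y$ for all $(p,q,u)$ near $(\bar p,0,P\hat y)$, and this solution is a Lipschitz function of $(p,q,u)$. If $m=n$, one may take $\hat y=\bar y$.*

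*(iii) Near $\bar y$, the set $\Gamma(\bar p)$ has a relatively open and dense subset which is a Lipschitz manifold of dimension $m-n$.*

**Proof.** By (3) and Lemma 4.1, the set $\tilde\Lambda$ from (4) satisfies the assumption of Proposition 4.2 at $(\bar p,0,\bar y)$, with $d=l+m+n$. The map $\pi$ is regular there and has $k=l+2n$ components, so $d-k=m-n$.

Assertion (a) of the proposition gives (i). Assertions (b) and (c) give (ii), because the terms of the completing map that involve $(p,q)$ can be removed by an invertible linear transformation of the image space. Finally, (2) persists at all points of $\Gamma(\bar p)$ near $\bar y$, since $N_\Lambda$ has closed graph. Applying (ii) at these points gives (iii). ■

For $m=n$ we recover the known implication from the Aubin property to strong regularity for these sets [11, 16], which the proof did not use. The new content is the case $m>n$. The proof gives no bound on the Lipschitz constant of the selection in terms of the Aubin modulus.

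The passage from $\bar y$ to $\hat y$ in (ii) cannot be avoided.

**Example 4.4** Consider the system
$$0\le y_1\perp y_2\ge0,\qquad0\le y_3\perp y_4\ge0,\qquad y_1+y_2-y_3-y_4=p.$$
It has the form (1) with $C=\mathbb R^2_+\times\mathbb R$, $m=4$ and $n=3$. The normal cone to $\{(a,b)\mid0\le a\perp b\ge0\}$ at $0$ is the union of $\mathbb R^2_-$ and the two axes. It contains both $(\eta,\eta)$ and $(-\eta,-\eta)$ only if $\eta=0$, so (2) holds at the origin. The set $\Gamma(0)$ consists of four rays and is not a manifold at $0$. Hence no additional equation makes the system strongly regular there.

# 5 The Case of Four Polyhedral Cones

We turn to unions $\Lambda=\bigcup_{i=1}^N\Lambda_i\subseteq\mathbb R^s$ of convex polyhedral cones without further structure. For a linear map $A:\mathbb R^s\to\mathbb R^k$, put $D_i:=A\Lambda_i$ and $\mathbb I(z):=\{i\mid z\in\Lambda_i\}$. We say that $z$ lies *over* $Az$. The map $A$ is regular on $\Lambda$ if and only if
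$$Az\in\operatorname{int}\bigcup_{i\in\mathbb I(z)}D_i\qquad\forall z\in\Lambda.\tag{6}$$
Indeed, a regular map is open on $\Lambda$, which gives (6). Conversely, $N_\Lambda(0)$ is the union of the cones $\hat N_\Lambda(z)$, $z\in\Lambda$ (see [13, Section 2]). If $A^T\lambda\in\hat N_\Lambda(z)$, then $\langle\lambda,\cdot-Az\rangle\le0$ on all $D_i$ with $i\in\mathbb I(z)$, and (6) gives $\lambda=0$.

The next lemma is a geometric version of Tarsi's lemma on minimal unsatisfiable formulas [2]. Its proof uses Rado's theorem [18]: finitely many sets of vectors have linearly independent representatives if, for each $j$, any $j$ of the sets together span a space of dimension at least $j$.

**Lemma 5.1** *If closed convex cones $D_1,\dots,D_r$ cover $\mathbb R^k$ and no proper subfamily does, then they contain a common subspace of dimension at least $k-r+1$.*

**Proof.** For $J\subseteq\{1,\dots,r\}$ let $V_J$ be the linear span of $\bigcup_{i\in J}D_i^*$. Then $D_i+V_J^\perp=D_i$ for $i\in J$. Let $J$ maximize $|J|-\dim V_J$. By maximality and Rado's theorem, there are vectors $v_i\in D_i^*$, $i\notin J$, which are linearly independent modulo $V_J$.

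Suppose that $J$ is a proper subset. Choose $q\notin\bigcup_{i\in J}D_i$, and then $h\in V_J^\perp$ with $\langle v_i,q+h\rangle>0$ for all $i\notin J$. The point $q+h$ lies in no $D_i$, a contradiction. So the full index set is the only maximizer. Comparison with $J=\varnothing$ gives $\dim V_{\{1,\dots,r\}}\le r-1$. ■

**Proposition 5.2** *If $N\le4$, then every regular linear map $A$ on $\Lambda$ has a section at $0$.*

**Proof.** It suffices to find in $\Lambda$ a finite union of polyhedral cones which $A$ maps bijectively onto $\mathbb R^k$, because the inverse is then continuous and piecewise linear. Suppose that there is a counterexample, and take one with minimal $s$. Then $k\ge2$, since for $k=1$ two rays over $\pm1$ suffice. Deleting the cones with $\operatorname{int}D_i=\varnothing$ preserves (6). After repeating cones if necessary, we may assume that $N=4$ and that all $D_i$ have nonempty interior.

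*Step 1: consequences of minimality.* No nonempty subfamily of cones with a common line satisfies (6). Otherwise we could split off this line and obtain a section from Lemma 2.3 and the minimality of $s$.

Moreover, $\Lambda\cap\ker A=\{0\}$. Indeed, near a point $z\ne0$ the set $\Lambda-z$ coincides with $\bigcup_{i\in\mathbb I(z)}(\Lambda_i+\mathbb Rz)$. These cones have a common line, so the same argument gives a section at $z$. If $Az=0$, Lemma 2.2(a) gives a section at $0$.

It follows that
$$z,z'\in\Lambda_i,\quad Az'=-Az\quad\Longrightarrow\quad z'=-z.\tag{7}$$
Thus, if $D_i$ contains a subspace, the points of $\Lambda_i$ over it form a subspace on which $A$ is injective. We call it the *lift* to $\Lambda_i$. In particular, $D_i\ne\mathbb R^k$ for all $i$.

*Step 2: the case $k=2$.* Each $D_i$ is a sector of angle at most $\pi$. Choose $z_i\in\Lambda_i$ over the unit vector at the counterclockwise end of $D_i$. By (6), there is $j\in\mathbb I(z_i)$ such that $D_j$ extends counterclockwise beyond $Az_i$. The counterclockwise arc from $Az_i$ to $Az_j$ lies in $D_j$ and has length in $(0,\pi]$.

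Iterating $i\mapsto j$ leads to a cycle of at most four arcs, of total length $2\pi$ or $4\pi$. In the second case all four arcs have length $\pi$. Consecutive points $z_i$ are then opposite by (7), so two arcs already return to the same point of $\Lambda$. In both cases we have a closed chain which runs around the circle once. Over the midpoint of each arc, insert a point of the corresponding cone. The cones spanned by consecutive points lie in $\Lambda$, and their union is mapped bijectively onto $\mathbb R^2$. This is a contradiction, so $k\ge3$.

*Step 3: no three of the $D_i$ contain a common line.* Suppose that $D_1,D_2,D_3$ do. Let $L$ be the lift of this line to $\Lambda_1$, and put $J:=\{i\mid L\subseteq\Lambda_i\}$. For $i\le3$ with $i\notin J$, the lift to $\Lambda_i$ is a different line, so $\Lambda_i\cap L=\{0\}$. If $4\notin J$, then $\Lambda_4$ misses an open half of $L$. Hence some $e\in L\setminus\{0\}$ lies in no $\Lambda_i$ with $i\notin J$.

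For $z\in\bigcup_{i\in J}\Lambda_i$ and large $t$, we then have $\mathbb I(z+te)=\mathbb I(z)\cap J$. Apply (6) at $z+te$ and translate by $-tAe$. This shows that the subfamily $J$ satisfies (6), contrary to Step 1.

*Step 4: no two of the $D_i$ are opposite halfspaces.* Suppose that $D_1,D_2$ are, and let $E_1,E_2$ be the lifts of their common boundary. If $E_1=E_2$, then adding to this subspace a suitable ray of $\Lambda_1$ on one side and of $\Lambda_2$ on the other gives a section.

Otherwise, $\Lambda_2\cap E_1$ is a proper subspace of $E_1$. By (6), $E_1\subseteq\Lambda_2\cup\Lambda_3\cup\Lambda_4$, and hence $E_1\subseteq\Lambda_3\cup\Lambda_4$ by closedness. Since $\dim E_1\ge2$, Lemma 5.1 shows that $\Lambda_3$ or $\Lambda_4$ contains a line of $E_1$. This contradicts Step 3.

Now apply Lemma 5.1 to a minimal subfamily of the $D_i$ covering $\mathbb R^k$. By Steps 1, 3 and 4, it consists of all four cones, and $k=3$.

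*Step 5: triple points.* Call $z$ a triple point if $|\mathbb I(z)|\ge3$. Any three triple points lie in a common $\Lambda_i$. If the images of the triple points positively span $\mathbb R^3$, then finitely many of them generate the rays of a complete simplicial fan, and linear interpolation gives a section. So there is $\lambda\ne0$ such that $\langle\lambda,Az\rangle\le0$ for all triple points $z$.

We may also assume that no $D_i$ equals $U:=\{q\mid\langle\lambda,q\rangle\ge0\}$. Indeed, let $D_1=U$, and let $E_1$ be the lift of its boundary. By (6), $E_1\subseteq\Lambda_2\cup\Lambda_3\cup\Lambda_4$. A triple point $z$ with $\langle\lambda,Az\rangle<0$ would lie in all three of these cones. Then $E_1+\mathbb R_+z\subseteq\Lambda$, and a ray of $\Lambda_1$ on the other side would give a section. Hence no such $z$ exists. We may therefore replace $\lambda$ by $-\lambda$, and Step 4 shows that the new halfspace is none of the $D_i$.

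*Step 6: two cones cover $U$.* Let $Q_i$ be the intersection of $D_i$ with the plane $\langle\lambda,q\rangle=1$. Each $Q_i$ is either empty or a two-dimensional proper convex subset of this plane. Let $b$ be a connected component of its boundary in the plane.

The part of $\Lambda_i$ over $b$ is connected, because $A$ is proper on $\Lambda_i$ and has convex fibres. By (6), this part is covered by the other cones. Their traces on it are closed, and they are pairwise disjoint by Step 5. Hence it is contained in a single $\Lambda_j$, $j\ne i$, and (6) gives
$$b\subseteq Q_j\cap\operatorname{int}(Q_i\cup Q_j).\tag{8}$$

Let $Q_1$ be maximal under inclusion among the $Q_i$. If it contained no line, its boundary would be connected and have convex hull $Q_1$. Then (8) would give $Q_j\supsetneq Q_1$. So $Q_1$ is a halfplane or a strip, and $D_1$ contains a line parallel to its boundary. Let $L$ be the lift of this line to $\Lambda_1$.

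The cone $\Lambda_j$ belonging to a boundary line of $Q_1$ contains a translate of $L$, and hence $L$ itself. Say $j=2$. By Step 3, neither $\Lambda_3$ nor $\Lambda_4$ contains $L$. Thus (8) shows that all boundary lines of $Q_1$ and $Q_2$ lie in $\operatorname{int}(Q_1\cup Q_2)$. So $Q_1\cup Q_2$ is the whole plane, and $D_1\cup D_2\supseteq U$. We have also found a point $z_0\in\Lambda_1\cap\Lambda_2$ with $\langle\lambda,Az_0\rangle=1$.

*Step 7: closing the chain.* The set $W:=\mathbb R^3\setminus(D_1\cup D_2)$ is a nonempty open wedge with edge $AL$ and angle at most $\pi$. The halfplane $AL+\mathbb R_+Az_0$ divides $D_1\cup D_2$ into two wedges, each contained in $D_1$ or in $D_2$. In the corresponding cones $\Lambda_1$ or $\Lambda_2$, choose points $z'$ and $z''$ over the two open boundary halfplanes of $W$.

By (6), the line $z'+L$ is covered by $\Lambda_3$ and $\Lambda_4$, and it lies in neither. Their traces on it are therefore intersecting halflines of opposite directions. The same holds for $z''+L$. In particular, $\Lambda_3$ and $\Lambda_4$ contain opposite halves of $L$. Consequently the convex cone
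$$\Lambda_5:=(\Lambda_3\cap\Lambda_4)+L$$
is contained in $\Lambda$ and contains $z'$ and $z''$.

A line in $W$ parallel to $AL$ is covered by $D_3$ and $D_4$, and by Step 3 it lies in neither. So it contains a boundary point of $D_3$. By (6), a point $z'''\in\Lambda_3$ over this boundary point belongs to $\Lambda_4$, and hence to $\Lambda_5$.

Modulo $L$, the closed chain $z',z_0,z'',z'''$ runs once around the edge $AL$. Consecutive points lie in a common cone among $\Lambda_1,\Lambda_2,\Lambda_5$ whose image contains the arc between them. These three cones contain $L$. Interpolating as in Step 2 and adding $L$ yields a section, which is the final contradiction. ■

**Theorem 5.3** *In (1), let $\Lambda$ be a finite union of convex polyhedra, at most four of which contain $f(\bar p,\bar y)$. If (2) holds, then $\Gamma$ has a local Lipschitz selection through $\bar y$. In particular, this is true for every multifunction which has the Aubin property around $(\bar p,\bar y)$ and whose graph is a union of at most four convex polyhedra.*

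**Proof.** Near the reference point, $\tilde\Lambda$ is $C^1$-diffeomorphic to a union of at most four polyhedral cones, and $\pi$ becomes a regular map at $0$. Apply Proposition 5.2 to its derivative, and then Lemma 2.1. For the last assertion, let $f$ be the identity. ■

# 6 The Case of $N$ Polyhedral Cones

In this section $f$ is the identity, so that $\Lambda=\operatorname{gph}\Gamma$ and (2) is the Aubin property. The classical fan which winds twice around the origin (cf. [15, 21]) shows that Theorem 5.3 is sharp.

**Example 6.1** For $j\in\mathbb Z/5\mathbb Z$ put
$$z_j:=\bigl(\cos(4\pi j/5),\ \sin(4\pi j/5),\ e^j\bigr)\in\mathbb R^2\times\mathbb R^5,$$
where the $e^j$ are the unit vectors. Let $\Lambda_j$ be the convex cone generated by $z_j$ and $z_{j+1}$. The projection onto $\mathbb R^2$ is a connected twofold covering $\Lambda\setminus\{0\}\to\mathbb R^2\setminus\{0\}$. So (6) holds, and $\Gamma$ has the Aubin property around $(0,0)$. However, $\Gamma$ has no continuous selection on any circle centred at $0$.

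One might hope to decide the existence of a selection by a finer calculation than that of $N_\Lambda$. For general unions this is impossible. By the Novikov–Boone theorem, there is a finite connected simplicial complex $Y$ for which no algorithm decides whether a given closed edge path is contractible (see [6, Section 1]).

**Theorem 6.2** *There is an integer $m$ for which the following problem is undecidable. The input is a finite union of rational polyhedral cones which is the graph of a multifunction $\Gamma:\mathbb R^3\rightrightarrows\mathbb R^m$ with the Aubin property around $(0,0)$. The question is whether $\Gamma$ has a local Lipschitz selection through $0$. The same holds for continuous selections.*

**Proof.** Realize $Y$ as a subcomplex of the standard simplex in $\mathbb R^m$. Let $\rho$ be the path metric on $Y$ induced by the $\ell_1$ norm, and let $\Delta$ be an integer bound for its diameter. Represent a given closed edge path by a rational piecewise affine map $\gamma$ from the boundary of $[-1,1]^2$ into $Y$. For $p=(u,t)$ on the boundary of $[-1,1]^2\times[-1,1]$, define
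$$\Gamma(u,t):=\begin{cases}\{y\in Y\mid\rho(y,\gamma(u))\le\Delta|t|\}&\text{if }\|u\|_\infty=1,\\ Y&\text{if }|t|=1.\end{cases}$$
The two definitions agree where both apply. Extend $\Gamma$ by $\Gamma(rp):=r\Gamma(p)$ for $r\ge0$.

In a geodesic space, the Hausdorff distance between two closed balls is at most the distance between their centres plus the absolute difference of their radii. Hence $\Gamma$ is Lipschitz on the boundary of the cube. Being bounded there and homogeneous, it is Lipschitz on $\mathbb R^3$, and so it has the Aubin property.

A shortest path in $Y$ can be chosen to consist of segments in pairwise different simplices. Therefore the relation $\rho(y,y')\le r$ defines a finite union of projections of rational polyhedra. Fourier–Motzkin elimination thus produces $\operatorname{gph}\Gamma$ as a finite union of rational polyhedral cones.

Suppose that $\Gamma$ has a continuous selection near $0$. Restrict it to the upper half of the boundary of a small cube and rescale. This gives a map of a disc into $Y$ with boundary values $\gamma$, so $\gamma$ is contractible.

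Conversely, a contractible $\gamma$ has a piecewise affine extension $\bar\gamma:[-1,1]^2\to Y$, by simplicial approximation. The positively homogeneous extension of $(u,t)\mapsto\bar\gamma(u)$ from the boundary of the cube is a Lipschitz selection of $\Gamma$. ■

# 7 An Application

We combine an equilibrium constraint with a probabilistic constraint of the kind studied in [13]:
$$\Gamma(p):=\{y\mid f(p,y)\in\operatorname{gph}N_C,\quad\mathbb P(h(p,y)\ge\xi)\ge\alpha\}.\tag{9}$$
Here $f$ and $h$ are continuously differentiable, $\alpha\in(0,1]$, and the random vector $\xi$ takes finitely many values in $\mathbb R^r$. Ordinary inequalities correspond to deterministic components of $\xi$. The second constraint reads $h(p,y)\in\Omega$, where $\Omega:=\{w\mid\mathbb P(w\ge\xi)\ge\alpha\}$ is a finite union of translated orthants. The calculation of $N_\Omega$ is treated in [13].

**Proposition 7.1** *Let $\bar y\in\Gamma(\bar p)$ in (9), and let $C$ be as in Theorem 4.3. Assume that $(\lambda,\eta)=0$ is the only solution of*
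$$\nabla_yf(\bar p,\bar y)^T\lambda+\nabla_yh(\bar p,\bar y)^T\eta=0,\qquad\lambda\in N_{\operatorname{gph}N_C}(f(\bar p,\bar y)),\quad\eta\in N_\Omega(h(\bar p,\bar y)).$$
*Then $\Gamma$ has a local Lipschitz selection through $\bar y$.*

**Proof.** Near $h(\bar p,\bar y)$, the set $\Omega$ is a translate of a closed cone $D$ with $D+\mathbb R^r_+=D$. Form $\tilde\Lambda$ for $\Lambda=\operatorname{gph}N_C\times\Omega$. By (3) and Lemma 4.1, it is locally diffeomorphic to $(E\times M_K\times D,0)$ for a subspace $E$ and some $K\in\mathcal K$. Up to a constant, $\pi$ becomes a map $\Phi$ which vanishes and is regular at $0$.

Put $A:=\nabla\Phi(0)$ and $\mathbf 1:=(1,\dots,1)$. Since $A$ is surjective on the cone, there is a point $(e,z,w)\in E\times M_K\times D$ with $A(e,z,w)=-A(0,0,\mathbf 1)$. Then $(e,z,w+\mathbf 1)$ is a zero of $A$, and $w+\mathbf 1\in\operatorname{int}D$. Near this zero the cone coincides with $E\times M_K\times\mathbb R^r$. By Lemma 4.1 and Proposition 4.2, $A$ has a section there. Lemma 2.2(a) now gives a section of $\Phi$ at $0$. ■

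A selection also allows the parameter, for instance a safety buffer, to depend on the decision in a merely continuous way. Let $y(\cdot)$ be the selection and $\kappa$ its Lipschitz constant. Let $\delta>0$ be small, and let $b:\mathbb R^m\to\mathbb R^l$ be continuous with $\|b(y)-\bar p\|\le\delta$ for all $y$. By Brouwer's theorem, $p\mapsto b(y(p))$ has a fixed point in the closed ball of radius $\delta$ around $\bar p$. Hence there is a decision $y\in\Gamma(b(y))$ with $\|y-\bar y\|\le\kappa\delta$.
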